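# ORDER-OPTIMAL RANDOMIZED MINIMIZATION OF UNIMODAL MONOTONE PSEUDOBOOLEAN FUNCTIONS

Claude

*Autonomous unpublished manuscript*

A unimodal monotone pseudoboolean function of $n$ variables is to be minimized from an initial point at distance $k$ from the minimum, $0<k<n$. The constancy set of this point extends from level $I$ to level $L$. For all values of these parameters, the best worst-case expected number of evaluations in which a randomized algorithm knowing them reaches the minimum is shown to equal an explicit quantity $T$, up to absolute constant factors. An algorithm that does not know $k,I,L$ and needs $O(T\ln^{3/2}T)$ evaluations on average is constructed. For every large $n$, each algorithm without this knowledge loses a factor of order $\ln^{3/2}T$ for some $k,I,L$.

## 1. INTRODUCTION

We study the problem
$$f(X)\to\min,\qquad X\in\mathscr D=\{0,1\}^n,\quad n\ge2,$$
where the real function $f$ is accessible only through its values at chosen points. The setting is that of Antamoshkin, Saraev and Semenkin [1].

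**Definition 1.1.** The set of points differing from $X$ in exactly $j$ coordinates is denoted by $\mathcal O_j(X)$. The points of $\mathcal O_1(X)$ are the *neighbours* of $X$. The only point of $\mathcal O_n(X)$ is denoted by $\bar X$.

**Definition 1.2.** Let $f$ have a unique minimum point $X^*$. The *level* $d(X)$ is the number of coordinates in which $X$ differs from $X^*$. The function is *unimodal monotone* if $d(X)<d(X')$ implies $f(X)\le f(X')$.

**Definition 1.3.** Let $f$ be unimodal monotone. The *constancy set* of an initial point $X^0$ is $\Pi=\{X: f(X)=f(X^0)\}$. The problem $(f,X^0)$ has *type* $(k,I,L)$ if $d(X^0)=k$ and the least and greatest levels meeting $\Pi$ are $I$ and $L$.

We assume $0<k<n$, since otherwise $X^*$ is $X^0$ or $\bar X^0$. Thus $1\le I\le k\le L\le n$.

**Remark 1.1.** The levels strictly between $I$ and $L$ lie in $\Pi$, while levels $I$ and $L$ may do so only in part. No restriction is placed on the other constancy sets. Constancy sets in [1] are connected, and under the hypotheses of Theorems 4.1 and 4.2 there, so is $\Pi$.

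**Definition 1.4.** The *cost* of a run is the number of evaluations up to and including the first evaluation at $X^*$. Let $R(n,k,I,L)$ be the infimum, over randomized algorithms, of the worst expected cost on problems of type $(k,I,L)$.

The main estimate of [1, Theorem 4.1] concerns a search through successive neighbourhoods of $X^0$. For $L<n$ it is
$$T_1=\sum_{i=0}^{M}\binom ni+S+1,\qquad M=\min\{k-I,\,L-k\},\tag{1.1}$$
where $S$ is $I-1$ or $n-L$. We replace it by the following quantity.

**Definition 1.5.** Put
$$K=\min\{k,n-k\},\qquad r=\max\bigl\{\min\{I-1,n-I\},\ \min\{L,n-1-L\}\bigr\},$$
$$V=\sum_{i=0}^r\binom ni,\qquad s=\max\{r-K,0\},\qquad U=\frac nK\ln\Bigl(1+\frac K{s+1}\Bigr).$$
If $K\le r$, put $F=0$. If $K>r$, put
$$g=K-r,\qquad h=n-2r,\qquad \sigma=\sqrt{1+\frac{rg}h},\qquad F=\frac{\sigma}{V}\binom nK .$$
Finally,
$$T=F+\ln\binom nK+U.\tag{1.2}$$

The term $F$ pays for reaching a boundary of $\Pi$, and the second term measures the information needed to identify $X^*$. The term $U$ arises because, when both boundaries are near $X^*$ or $\bar X^*$, one evaluation can examine only a few coordinates.

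Theorem 4.1 states that $R(n,k,I,L)$ has order $T$ for every type. Theorem 4.2 gives expected cost $O(T\ln^{3/2}T)$ when the type is unknown. Theorem 4.3 shows that this loss is unavoidable on some types.

The letters $c,C$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are also absolute. We shall use the elementary bounds
$$0\le r<\frac n2,\qquad 1\le U\le n,\qquad \ln\binom nK\ge\max\Bigl\{\ln n,\ K\ln\frac nK\Bigr\}.$$
In particular, $T\ge1+\ln2$.

## 2. EXIT FROM A CONSTANCY SET

In this section $K>r$, so that $1\le g\le h/2$.

**Definition 2.1.** A *$j$-jump* from $X$ is a uniformly random point of $\mathcal O_j(X)$. Let $p_j(i,t)$ be the probability that a $j$-jump from level $i$ lands on level $t$, and put $q_j=\sum_{i\le r}p_j(K,i)$.

Counting pairs of points at distance $j$ in two ways gives
$$\binom nKq_j=\sum_{i=0}^r\binom ni\,p_j(i,K).\tag{2.1}$$
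A $j$-jump from level $i$ lands on level $i+j-2H$, where $H$ is hypergeometric. The mean landing level and the variance of $H$ are
$$m_{ij}=j+i\Bigl(1-\frac{2j}n\Bigr),\qquad v_{ij}=\frac{i(n-i)j(n-j)}{n^2(n-1)}.$$

We use the following known facts; see Pitman [2]. A hypergeometric variable with $j$ draws is distributed as a sum of $j$ independent Bernoulli variables, possibly with different parameters. Any sum $H$ of independent Bernoulli variables, with mean $\mu$ and variance $v>0$, has a unimodal distribution with a mode within distance $1$ of $\mu$. For all integers $y$ it satisfies
$$\Bigl|\mathsf P(H=y)-\frac{e^{-(y-\mu)^2/(2v)}}{\sqrt{2\pi v}}\Bigr|\le\frac Cv .\tag{2.2}$$
These facts imply the following bounds, which also hold when $v=0$:
$$\mathsf P(H=y)\le\frac C{\sqrt{1+v}},\qquad \mathsf P(H=y)\le\frac1{|y-\mu|}.\tag{2.3}$$

**Lemma 2.1.** If $gh<r$, then $K>n/3$, $F\le e\sqrt n$ and $\sum_{j=1}^nq_j\ge1/e$.

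*Proof.* From $h<r$ we get $K>r>n/3$. Also $\binom nK/\binom nr\le(1+h/r)^g\le e$, so $F\le e\sigma\le e\sqrt n$.

Start on level $r$ and flip all coordinates one at a time in random order. The level moves from $r$ to $n-r$ in unit steps, and so visits $K$. Hence $\sum_{j\ge1}p_j(r,K)\ge1$, and (2.1) gives the last assertion. ∎

**Lemma 2.2.** Let $gh\ge r$, and put $j_0=ng/h$. Then:

(a) $gh/n\le2\ln(2F)$;

(b) $q_j\le C/F$ for every $j$;

(c) there is a set $J$ of integers in $[1,2j_0]$ such that $|J|\ge c\sigma n/h$ and the average of $q_j$ over $J$ is at least $c/F$.

*Proof.* We have $j_0\le n/2$, and the hypothesis gives $r/h\le\sigma\le\sqrt2\,g$. Moreover,
$$\binom n{i-1}\le\frac r{n-r}\binom ni\qquad(1\le i\le r).\tag{2.4}$$
Summing a geometric series, we obtain
$$V\le\Bigl(1+\frac rh\Bigr)\binom nr\le2\sigma\binom nr.\tag{2.5}$$

(a) By (2.5),
$$\ln(2F)\ge\sum_{i=r+1}^K\ln\frac{n-i+1}i\ge\sum_{i=r+1}^K\frac{n-2i+1}n=\frac{g(h-g)}n\ge\frac{gh}{2n}.$$

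(b) For $1\le i\le3r/4$ we have $\binom n{i-1}\le\frac35\binom ni$. The terms of (2.1) with $i<r/2$ therefore total at most $(3/5)^{\lfloor r/4\rfloor}V$. This is at most $CV/\sigma$, since $\sigma^2\le1+r$. It remains to prove $p_j(i,K)\le C/\sigma$ for $r/2\le i\le r$.

If $j_0/2\le j\le n-j_0/2$, then
$$v_{ij}\ge\frac{rg}{16h},\tag{2.6}$$
and the first bound in (2.3) applies. If $j<j_0/2$, then $m_{ij}\le r+jh/n<K-g/2$. If $j>n-j_0/2$, then $m_{ij}=n-m_{i,n-j}>K+g/2$. In the last two cases the second bound in (2.3) gives $p_j(i,K)\le4/g\le C/\sigma$.

(c) First suppose $\sigma>\sigma_0$, where $\sigma_0$ is a sufficiently large absolute constant. Let $J$ consist of the integers with $|j-j_0|\le\sigma n/(4h)$. Then $J\subset[j_0/2,3j_0/2]$, and $|J|\ge\max\{2,c\sigma n/h\}$.

Put $b=r/(2h)$, so that $b\le\min\{r,\sigma\}/2$. For $r-b\le i\le r$ and $j\in J$,
$$|m_{ij}-K|\le(r-i)+|j-j_0|\,h/n\le\sigma.$$
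Also $v_{ij}\asymp\sigma^2$, by (2.6) and the bound $v_{ij}\le ij/(n-1)\le3rg/h$. Hence (2.2) gives $p_j(i,K)\ge c/\sigma$ whenever $i+j-K$ is even. For each $i$, this parity condition holds for at least a third of $J$.

By (2.4) and Bernoulli's inequality,
$$\sum_{i<r-b}\binom ni\le\Bigl(1+\frac hr\Bigr)^{-\lfloor b\rfloor-1}V\le\frac23V.$$
Averaging (2.1) over $J$ now proves the assertion.

If $\sigma\le\sigma_0$, take $J=\{g\}$. Its size is sufficient because $n/h=1+2r/h\le1+2\sigma_0$. Since $n-g\ge n/2+r$,
$$p_g(r,K)=\prod_{t=0}^{g-1}\Bigl(1-\frac r{n-t}\Bigr)\ge e^{-4rg/n}\ge e^{-4\sigma_0^2}.$$
Now (2.1) and (2.5) give $q_g\ge c/F$. ∎

## 3. OPTIMIZATION FROM THE BOUNDARY OF A CONSTANCY SET

**Definition 3.1.** A *cut* is a set of the form $\{f<\theta\}$ or $\{f\le\theta\}$. Its points are called *low*, and all other points *high*. A point $B$ is a *pivot* of the cut if every point of smaller level is low and every point of larger level is high.

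The level of a pivot may itself contain points of both kinds.

**Lemma 3.1.** Given a low point and a high point, at most $\lceil\log_2n\rceil$ evaluations produce two neighbours, at least one of which is a pivot.

*Proof.* Bisection of a shortest path gives a low point $X$ and a high neighbour $X'$. By monotonicity, $d(X')=d(X)+1$, all levels below $d(X)$ are low, and all levels above $d(X')$ are high. If level $d(X')$ contains no low point, then $X$ is a pivot. Otherwise the whole of level $d(X)$ is low, and $X'$ is a pivot. ∎

Let $B$ be a pivot of level $\ell$. Call a coordinate *right* if $B$ and $X^*$ agree in it, and *wrong* otherwise. A nonempty set $G$ of coordinates can be tested in two ways.

* Flip in $B$ the set $G$ and $|G|-1$ other coordinates known to be wrong. If $G$ has $a$ wrong coordinates, the new level is $\ell+1-2a$. The new point is low exactly when $G$ contains a wrong coordinate.
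* Flip in $B$ the set $G$ and $|G|-1$ other coordinates known to be right. If $G$ has $a$ right coordinates, the new level is $\ell-1+2a$. The new point is high exactly when $G$ contains a right coordinate.

Neither test visits level $\ell$. Known coordinates of one kind permit larger tests on coordinates presumed to be of the other kind.

**Algorithm 1.** The input is a cut, a base point $B$ and a reference point $Y$.

1. Guess that the coordinates in which $B$ and $Y$ differ are wrong, and put them in a list $\mathscr W$. Guess that the others are right, and put them in a list $\mathscr R$. Order each list uniformly at random. No coordinate is yet labelled.
2. Take blocks from the nonempty lists in turn, and process each block at once by Step 3. A block of $\mathscr W$ consists of its next $\rho+1$ coordinates, where $\rho$ is the number labelled right so far. A block of $\mathscr R$ consists of its next $\omega+1$ coordinates, where $\omega$ is the number labelled wrong so far. The last block of a list may be shorter.
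3. Using the labelled coordinates, test whether the block contains a false guess. If it does not, label its coordinates as guessed. If it does and it has one element, give that element the opposite label. Otherwise halve the block and apply this step to both halves.
4. When both lists are empty, flip in $B$ all coordinates labelled wrong. Evaluate and output the resulting point.

For any input this takes at most $2n$ evaluations. If $B$ is a pivot, all labels are correct by induction, and the output is $X^*$.

**Lemma 3.2.** If $B$ is a pivot of level $\ell$ with $r\le\ell\le n-r$, and $d(Y)=K$, then Algorithm 1 makes $O(T)$ evaluations on average.

*Proof.* The false guesses are exactly the $K$ coordinates in which $Y$ differs from $X^*$. Consider a block of size $b$ with $a\ge1$ false guesses. At depth $t$ of the halving, at most $\min\{2^t,a\}$ sets are split, so the block takes $O(a\ln(2b/a))$ tests. By concavity of the logarithm, all such blocks together take $O(K\ln(2n/K))=O(T)$ tests. Every other block takes one test, and it remains to count these blocks.

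Once at least $t$ coordinates of each list have been processed, we have $\rho,\omega\ge t-K$. Unless a list runs out, the next two blocks therefore raise $t$ by at least $1+\max\{t-K,0\}$. Thus one list is exhausted after $O(K+\ln n)=O(T)$ blocks.

We next count the blocks of $\mathscr R$ taken after $\mathscr W$ is exhausted. Let $\mathscr R$ contain $a_0\le\min\{K,\ell\}$ wrong coordinates. They divide the rest of the list into gaps numbered $0,\dots,a_0$, each of expected length at most $n/(a_0+1)$. A block under consideration that lies within gap $a$ has size $\ell-a_0+a+1$, unless it is the last block. The expected number of these blocks is therefore at most
$$1+\frac n{a_0+1}\sum_{a=0}^{a_0}\frac1{\ell+1-a}\le1+u(\ell),$$
where
$$u(m)=\frac n{\kappa+1}\sum_{a=0}^{\kappa}\frac1{m+1-a},\qquad\kappa=\min\{K,m\}.$$
Symmetrically, the blocks of $\mathscr W$ taken after $\mathscr R$ is exhausted contribute at most $1+u(n-\ell)$. It suffices to show that $u(m)=O(T)$ for all $m\ge r$.

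If $m\ge K$, then $m-K\ge s$, and
$$u(m)\le\frac nK\Bigl(\frac1{s+1}+\ln\Bigl(1+\frac K{s+1}\Bigr)\Bigr)\le3U.$$
If $m<K$, then $s=0$ and $u(m)\le n(1+\ln K)/(r+1)$. This is $O(U)$ when $r+1\ge K/2$. Otherwise $r+2\le K$ and $r<n/4$, so (2.4) gives
$$F\ge\frac1V\binom n{r+2}\ge c\Bigl(\frac n{r+1}\Bigr)^2.$$
In that case $u(m)\le(n/(r+1))^2+(1+\ln K)^2=O(F+K)=O(T)$. ∎

**Algorithm 2.** The input is $X^0$ and a probability distribution $\nu$ on $\{1,\dots,n\}$.

1. Evaluate $f$ at $X^0$ and $\bar X^0$. Put $\theta=f(X^0)$.
2. Repeatedly draw $j$ from $\nu$, take a $j$-jump $X$ from $X^0$, and evaluate $f$ at $X$ and $\bar X$.
3. When Steps 1 and 2 first find a point of value below $\theta$, apply Lemma 3.1 to that point and $X^0$, with the cut $\{f<\theta\}$. Then start four runs of Algorithm 1, combining each of the two neighbours as $B$ with each of $X^0,\bar X^0$ as $Y$.
4. When Steps 1 and 2 first find a point of value above $\theta$, do the same with the cut $\{f\le\theta\}$.

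Step 2 continues throughout. The active processes, of which there are at most nine, take turns making one evaluation each.

**Lemma 3.3.** The expected cost of Algorithm 2 is $O(T)$ if $K\le r$. If $K>r$, it is $O(T+1/q_\nu)$, where $q_\nu=\sum_j\nu(j)q_j$.

*Proof.* One of $X^0,\bar X^0$ has level $K$; call it $Y$. If $K\le r$, Step 1 evaluates a point $X$ of level at most $r$, together with $\bar X$. If $K>r$, each pair in Step 2 contains a $j$-jump from $Y$, so such a point appears after at most $1/q_\nu$ pairs on average.

If $r=\min\{I-1,n-I\}$, then $f(X)<\theta$, so Step 3 has started by this time. A pivot of its cut has level $I-1$ or $I$. If $r=\min\{L,n-1-L\}$, then $f(\bar X)>\theta$, so Step 4 has started. A pivot of its cut has level $L$ or $L+1$. In either case these levels lie in $[r,n-r]$, and one of the four runs satisfies the hypotheses of Lemma 3.2. ∎

**Remark 3.1.** The algorithm can also stop with a guaranteed answer. If $\Pi$ consists of whole levels, as in the proof of (1.1) in [1], both neighbours are pivots, so the first run to finish outputs $X^*$. Under this assumption Lemma 3.3 also bounds the stopping time. In general, one waits for all four runs of one cut and returns the best output, at an additional cost of $O(n)$. This includes the strongly adjacent constancy sets for which [1, Remark 3.9] gives a modification without proof.

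## 4. EFFECTIVENESS OF THE ALGORITHMS

**Theorem 4.1.** For all $n\ge2$ and $1\le I\le k\le L\le n$ with $k<n$,
$$cT\le R(n,k,I,L)\le CT.$$

*Proof.* For the upper bound we use Lemma 3.3. Only the case $K>r$ needs attention. Concentrate $\nu$ on a length maximizing $q_j$. If $gh<r$, Lemma 2.1 gives $1/q_\nu\le en=O(T)$. Otherwise Lemma 2.2(c) gives $1/q_\nu\le CF$.

For the lower bound, fix $X^0$, choose $X^*$ uniformly in $\mathcal O_k(X^0)$, and put
$$f(X)=\begin{cases}0,&d(X)=0,\\1,&0<d(X)<I,\\2,&I\le d(X)\le L,\\3,&d(X)>L.\end{cases}\tag{4.1}$$
By fixing its random choices, we may assume that the algorithm is deterministic. We treat the three terms of (1.2) separately.

*The term $\ln\binom nK$.* Until $X^*$ is evaluated, only three answers are possible. Hence fewer than $3^t/2$ choices of $X^*$ have cost at most $t$. Taking $t=\lfloor\log_3\binom nK\rfloor$ shows that the expected cost is at least $\frac12\log_3\binom nK$.

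For the other terms we change the form of the queries. Let $Y\in\{X^0,\bar X^0\}$ have level $K$, and identify each point with the set of coordinates in which it differs from $Y$. Then $X^*$ is a uniformly random $K$-element set $Z$. A *probe* at a set $Q$ returns $|Q\triangle Z|$ if this is at most $r$, and is *silent* otherwise.

The function (4.1) depends only on the level and is constant on the levels strictly between $r$ and $n-r$. An evaluation can therefore be simulated by probes at a set and its complement. It suffices to bound $\mathsf EN$ from below, where $N$ is the number of probes up to and including the first probe at $Z$.

*The term $F$.* Let $K>r$. While all probes are silent, they follow a fixed sequence. By symmetry, a fixed probe of size $j$ is non-silent with probability $q_j$. With $q=\max_jq_j$, we obtain
$$\mathsf EN\ge\sum_{t\ge0}\max\{1-tq,0\}\ge\frac1{2q}.\tag{4.2}$$
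If $gh\ge r$, this is at least $cF$ by Lemma 2.2(b). If $gh<r$, Lemma 2.1 gives $F=O(\ln\binom nK)$, and the first bound suffices.

*The term $U$.* If $K>\sqrt n$, then $U\le\sqrt n\ln n=O(\ln\binom nK)$. Bounded $n$ is covered by $N\ge1$. We may thus assume that $K\le\sqrt n$ and $n$ is large.

Consider a modified game in which coordinates are gradually *exposed*, meaning that their membership in $Z$ is revealed. Suppose that $a$ elements of $Z$ have been exposed, and let $Q'$ be the unexposed part of the next probe $Q$. If $|Q'|\le20(s+a+1)$, expose all of $Q'$ and answer correctly. Otherwise expose nothing and remain silent, even if this is false. Stop after $n$ probes, or as soon as more than $n/2$ coordinates are exposed. Wherever the algorithm's next move is undefined, choose it by any fixed rule.

Every answer in this game is determined by the exposed coordinates. Given the history, the remainder of $Z$ is therefore uniformly distributed among the unexposed coordinates.

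False silence requires $|Q|-2|Q\cap Z|\le r-K$, and hence
$$|Q'|-2|Q'\cap Z|\le s+a.$$
With $b=|Q'|>20(s+a+1)$, this forces $|Q'\cap Z|\ge b/4$. The conditional probability of that event is at most
$$2^b\Bigl(\frac{2K}n\Bigr)^{b/4}\le\Bigl(\frac{32}{\sqrt n}\Bigr)^5\le n^{-2}.$$
So the game contains a false answer with probability at most $1/n$.

Arrange the coordinates in order of exposure, breaking ties by index and appending those never exposed. Their membership indicators form a uniformly random binary string with $K$ ones. Let $a_t$ be the number of ones before position $t$, and give that position the weight
$$w_t=\frac1{20(s+a_t+1)}\quad\text{if }a_t<K,\qquad w_t=0\quad\text{if }a_t=K.$$
The weights are nonincreasing, and each probe exposes total weight at most $1$. Put $W=\sum_{t\le\lceil n/2\rceil}w_t$, so that $W\le n$.

If no false answer occurs, then $N\ge W$. This is clear when $N>n$. When $N\le n$, by the time of probe $N$ the game has exposed either more than $n/2$ coordinates or the whole of $Z$. In both cases it has exposed weight at least $W$.

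For each $a<K$, the expected number of positions with $a_t=a$ is $(n+1)/(K+1)$. Since $W$ is at least half the total weight,
$$\mathsf EW\ge\frac{n+1}{40(K+1)}\sum_{a=0}^{K-1}\frac1{s+a+1}\ge\frac U{80}.$$
Thus $\mathsf EN\ge U/80-1$. Together with $N\ge1$, this gives $\mathsf EN\ge U/160$. ∎

**Corollary 4.1.** With $M=\min\{k-I,L-k\}$,
$$R(n,k,I,L)=O\bigl(n+\sqrt K\,(en/K)^{M+1}\bigr).$$
If $k=n/2$ and $M\le\sqrt n$, then $R(n,k,I,L)\asymp n$.

*Proof.* Definition 1.5 gives $K-r\le M+1$. If $K>r$, then $\sigma\le\sqrt K$ and
$$\binom nK\Big/\binom nr=\binom{n-r}g\Big/\binom Kg\le(en/K)^g.$$
This proves the first assertion. In the second case $h=2g=O(\sqrt n)$, so for large $n$ we have $F\le\sqrt n\,(1+h/r)^g=O(\sqrt n)$, while $\ln\binom nK\asymp n$. ∎

**Remark 4.1.** The derivation of (1.1) charges just one evaluation in $\mathcal O_{M+1}(X^0)$. It thus presumes that the first point tried there lies outside $\Pi$, which cannot be guaranteed. For $I=1$, $k=2$, $L=n-1$ and $n\ge5$, formula (1.1) gives $n+2$, whereas Theorem 4.1 gives $R\asymp n^2$. So the theorem also corrects (1.1) in cases where that count is unattainable.

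We now remove the knowledge of the type. Let $\nu^*$ be the distribution on $\{1,\dots,n\}$ proportional to
$$j^{-3/2}+\frac1{j\ln n}.\tag{4.3}$$

**Theorem 4.2.** On every problem with $0<k<n$, Algorithm 2 with $\nu=\nu^*$ has expected cost $O(T\ln^{3/2}T)$.

*Proof.* By Lemma 3.3 it is enough to show, for $K>r$, that
$$1/q_{\nu^*}=O(T\ln^{3/2}T).\tag{4.4}$$
The sum of (4.3) over $j$ is bounded by an absolute constant. If $gh<r$, Lemma 2.1 gives $T\ge cn$ and $q_{\nu^*}\ge c/(n\ln n)$, which suffices.

If $gh\ge r$, Lemma 2.2 gives $gh/n\le C\ln T$ and
$$q_{\nu^*}\ge\frac{c\sigma n}{hF}\Bigl(j_0^{-3/2}+\frac1{j_0\ln n}\Bigr)\ge\frac cF\Bigl(j_0^{-3/2}+\frac\sigma{g\ln n}\Bigr).$$
For $r\le n/4$ we have $h\ge n/2$, so $j_0\le C\ln T$, and the first summand yields (4.4). For $r>n/4$ we have $T\ge cn$ and
$$g/\sigma\le\sqrt{gh/r}\le C\sqrt{\ln T},$$
so the second summand yields (4.4). ∎

**Corollary 4.2.** There is a deterministic algorithm, given only $n$ and $X^0$, whose cost is $O(nT\ln^{3/2}T)$ on every problem with $0<k<n$.

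*Proof.* Draw in advance the sets of coordinates to be flipped in Step 2. There are at most $n2^n$ pairs consisting of a number $r$ and a set $Z$ of size $K$, with $r<K\le n/2$. For each pair, the first $\lceil2n/q_{\nu^*}\rceil$ sets are all at distance greater than $r$ from $Z$ with probability at most $e^{-2n}$. Since $n2^ne^{-2n}<1$, some fixed sequence succeeds for every pair. Use that sequence, and use any fixed orders in Algorithm 1, whose runs take at most $2n$ evaluations each. The bound follows from (4.4). ∎

**Theorem 4.3.** Let $n$ be sufficiently large. For every randomized algorithm given only $n$ and $X^0$, there is a problem with $I<k<L<n$ and $T\ge cn$ on which the expected cost is at least $cT\ln^{3/2}T$.

*Proof.* We construct on the order of $\ln^{3/2}n$ types that need different jump lengths. Put $\Lambda=\ln n$ and $m=\lfloor\Lambda^{3/2}/8\rfloor$. For $\alpha=0,\dots,m-1$ define
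$$g_\alpha=\bigl\lceil n^{1/8}e^{\alpha/\sqrt\Lambda}\bigr\rceil,\qquad K_\alpha=\Bigl\lfloor\frac n2\Bigl(1-\frac\Lambda{g_\alpha}\Bigr)\Bigr\rfloor,\qquad r_\alpha=K_\alpha-g_\alpha,\qquad\varepsilon_\alpha=1-\frac{2K_\alpha}n .$$
Take the type $(k,I,L)=(K_\alpha,\,r_\alpha+1,\,n-r_\alpha-1)$. This notation agrees with Definition 1.5, and $T\ge cn$. We omit $\alpha$ when it is fixed.

We have $g\le n^{1/4}+1$ and $\Lambda\le g\varepsilon\le\Lambda+2g/n$. The numbers $j_\alpha=g_\alpha/\varepsilon_\alpha$ therefore satisfy
$$\ln j_{\alpha+1}-\ln j_\alpha=2\Lambda^{-1/2}+O(n^{-1/8})\ge\Lambda^{-1/2}.\tag{4.5}$$

First we estimate $T$. Since $h=\varepsilon n+2g$,
$$\binom nK\Big/\binom nr\le\Bigl(\frac{1+h/n}{1-h/n}\Bigr)^g=\exp\bigl(2g\varepsilon+O(g^2/n+g\varepsilon^3)\bigr)\le Cn^2.$$
For $r-1/\varepsilon\le i\le r$ we have $\binom n{i-1}/\binom ni\ge1-3\varepsilon$. Hence $V\ge c\binom nr/\varepsilon$. Also $\sigma\le C\sqrt{g/\varepsilon}$. It follows that $T\le Cn^2\sqrt\Lambda$, and so
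$$T\ln^{3/2}T\le Cn^2\Lambda^2.\tag{4.6}$$

Next we estimate $q_j$ for $j\ge1$. A $j$-jump from level $K$ lands on level $K+j-2H$. This is at most $r$ exactly when
$$H-\mathsf EH\ge t,\qquad t=(g+\varepsilon j)/2.$$
Hoeffding's lemma [3] gives $\mathsf Ee^{\lambda(H-\mathsf EH)}\le e^{\lambda^2j/8}$. Take $\lambda=4t/j$ and put $x=\ln(j/j_\alpha)$. Then
$$q_j\le e^{-2t^2/j}=e^{-g\varepsilon(1+\cosh x)}\le n^{-2}e^{-\Lambda x^2/2}.\tag{4.7}$$
For $|x|>1$ this is at most $n^{-5/2}$.

For $|x|\le1$ we gain a further factor. Here $\lambda\asymp\varepsilon=o(1)$ and $\operatorname{Var}H\asymp j\asymp g/\varepsilon$. Let $\widetilde{\mathsf P}$ be the distribution obtained by reweighting with $e^{\lambda H}$. Under it, $H$ is still a sum of independent Bernoulli variables, with variance at least $e^{-\lambda}\operatorname{Var}H$. By (2.3), its point probabilities are at most $C/\sqrt j$. Consequently
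$$q_j\le e^{-2t^2/j}\sum_{y\ge\mathsf EH+t}e^{-\lambda(y-\mathsf EH-t)}\,\widetilde{\mathsf P}(H=y)\le\frac{Ce^{-2t^2/j}}{\lambda\sqrt j}\le\frac{Ce^{-\Lambda x^2/2}}{n^2\sqrt\Lambda}.\tag{4.8}$$

For fixed $j$, the values of $\sqrt\Lambda\,x$ belonging to different $\alpha$ are at least $1$ apart, by (4.5). Summing (4.7) and (4.8) in their respective ranges gives
$$\frac1m\sum_\alpha q_j^{(\alpha)}\le\frac C{mn^2\sqrt\Lambda}+n^{-5/2}\le\frac C{n^2\Lambda^2}.\tag{4.9}$$
This also holds for $j=0$, since $q_0=0$.

Now choose $\alpha$ uniformly, choose $X^*$ uniformly in $\mathcal O_{K_\alpha}(X^0)$, and use the function (4.1). Given $\alpha$, an evaluation at a fixed point of $\mathcal O_j(X^0)$ differs from $2$ with probability $q_j^{(\alpha)}+q_{n-j}^{(\alpha)}$. Once its random choices are fixed, the algorithm follows one sequence of points for as long as all answers equal $2$. By (4.9) and the argument for (4.2), its average cost is at least $cn^2\Lambda^2$. Some problem in the family therefore has at least this expected cost, and (4.6) completes the proof. ∎

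## 5. CONCLUSION

Formula (1.2) gives the order of the optimal expected cost for every type with $0<k<n$. It covers both cases treated in [1], namely $L<n$ and $L=n$. When $k/n$ stays away from $0$ and $1$, Corollary 4.1 replaces the term $\binom nM$ of (1.1) by $n+\sqrt n\,e^{O(M)}$, up to a constant factor. For example, with $k=n/2$ and $M=\lfloor\sqrt n\rfloor$, estimate (1.1) exceeds $n^{M/2}$. The optimal expected cost there has order $n$, and $O(n\ln^{3/2}n)$ evaluations suffice on average without knowledge of the type.

Our cost measure, and the use of a random instance and a decision tree for lower bounds, come from black-box complexity [4, 5]. The classical result on flat functions there is the value $(2^n+1)/2$ for the needle function, which has $I=1$ and $L=n$, when no information on the initial level is given. Later work analyses particular heuristics on particular constancy sets: a plateau of constant radius around the optimum [6], and generalized majority and needle functions [7, 8]. Theorems 4.1 and 4.3 concern all algorithms, and the function outside $\Pi$ is only assumed to be monotone.

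The closest predecessor of Algorithm 1 is the centre search of Pagnin et al. [9]; see also [10]. Given a point of an exact Hamming ball, it recovers the centre with $O(n)$ membership queries. Algorithm 1, run from both neighbours of Lemma 3.1, allows a mixed boundary level and can use a reference point to reduce the cost. Its halving step is the standard one from group testing [11].

Heavy-tailed mutation strengths for crossing a gap of unknown size, including the exponent $3/2$, are due to Doerr, Le, Makhmara and Nguyen [12]. What is added here is the mixture (4.3), together with the proof that its worst-case loss, expressed in terms of $T$, has optimal order among all algorithms. We know of no earlier determination of either (1.2) or this loss. The leading constants and the optimal deterministic cost are not determined here.

## REFERENCES

[1] A. N. Antamoshkin, V. N. Saraev and E. S. Semenkin: Optimization of unimodal monotone pseudoboolean functions. Kybernetika 26 (1990), 432–442.

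[2] J. Pitman: Probabilistic bounds on the coefficients of polynomials with only real zeros. J. Combin. Theory Ser. A 77 (1997), 279–303.

[3] W. Hoeffding: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58 (1963), 13–30.

[4] S. Droste, T. Jansen and I. Wegener: Upper and lower bounds for randomized search heuristics in black-box optimization. Theory Comput. Syst. 39 (2006), 525–544.

[5] C. Doerr: Complexity theory for discrete black-box optimization heuristics. arXiv:1801.02037.

[6] D. Antipov and B. Doerr: Precise runtime analysis for plateau functions. arXiv:1806.01331.

[7] C. Doerr and M. S. Krejca: Run time analysis for random local search on generalized majority functions. arXiv:2204.12770.

[8] B. Doerr and A. J. Kelley: The runtime of random local search on the generalized needle problem. arXiv:2403.08153.

[9] E. Pagnin, C. Dimitrakakis, A. Abidin and A. Mitrokotsa: On the leakage of information in biometric authentication. In: INDOCRYPT 2014. Springer 2014, pp. 265–280.

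[10] A. Durbet, K. Thiry-Atighehchi, D. Chagnon and P.-M. Grollemund: Exploit the leak: understanding risks in biometric matchers. arXiv:2307.13717.

[11] D.-Z. Du and F. K. Hwang: Combinatorial Group Testing and Its Applications. Second edition. World Scientific, Singapore 2000.

[12] B. Doerr, H. P. Le, R. Makhmara and T. D. Nguyen: Fast genetic algorithms. In: Proc. GECCO 2017. ACM 2017, pp. 777–784.
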